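\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\title{A gain bound or a decay bound: the prior knowledge needed for event-triggered control of smooth input-to-state stable loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a smooth feedback loop that is input-to-state stable with respect to the actuation error, and whose gain from this error to the derivative of the control has a finite slope at zero. An event-triggered law with sampling intervals bounded away from zero can be designed from a bound on this gain, or from a bound on the decay of the transients. We show that one of the two is necessary. Let the prior knowledge be any set of pairs of a gain and a decay rate, where rates faster than $1/\ln t$ are not distinguished. One sample-and-hold controller regulates all $C^\infty$ loops consistent with this knowledge, with a positive minimum sampling interval on each trajectory, if and only if the gains have a common linear bound near zero or the rates have a common vanishing majorant. The controller may measure the whole state, use unlimited memory and choose the held values freely. We also determine the long-run cost. With a common majorant of the rates, one law samples each loop at a rate no greater than the slope of its own gain. Without one, every regulating emulation of the feedback pays the largest slope allowed by the prior, up to an arbitrarily small margin, on some loop that needs no sampling at all.
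\end{abstract}

\section{Introduction}

Event-triggered control updates the input of a plant only when a condition on the measured signals is met. Its purpose is to save computation and communication, so a design must keep the sampling intervals away from zero while the state converges. The usual approach is emulation. A continuous-time feedback is first designed to give input-to-state stability (ISS) with respect to the sampling error, and the triggering law then keeps that error small \cite{Tabuada,LiuJiangTAC}.

Two kinds of quantitative knowledge have been used for this step. Liu and Jiang \cite{LiuJiangAut} compare the error with a threshold that decays slowly enough, which requires an estimate of the decay rate of the system. Zhu, Chen, Hill and Du \cite{Zhu} avoid such an estimate. Their law uses the supremum norm of the actuation error and the gain $\gamma$ from this error to the derivative of the feedback. It is Zeno-free when $\gamma$ has a finite slope at zero, and its sampling interval tends to a constant that can be set arbitrarily close to the reciprocal of that slope. The method is developed further in \cite{ZhuChen}. Gains are laborious to compute, and so are decay rates. This raises a question: if the hypotheses of \cite{Zhu} are known to hold, can a controller learn from the trajectory how fast to sample, knowing neither?

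Several results suggest that it might. Linear plants can be stabilized adaptively with very little information \cite{Martensson}, and the sampling period can be adapted for high-gain stabilizable plants \cite{Ilchmann}. Recent event-triggered designs work from data and a library of nonlinearities \cite{Chen}, or achieve tracking within a funnel without a model \cite{Schaa}. The negative results known to us concern other obstacles: disturbances acting on particular triggering laws \cite{Borgers}, unknown nonlinearities under a fixed sampling period \cite{XueGuo}, and dwell times that are uniform in the initial state for infinite-dimensional systems \cite{Baloul}. We know of no necessary condition on the prior knowledge for Zeno-free stabilization.

This paper gives three results. First, we answer the question negatively and find exactly what must be known. The prior knowledge is a set of pairs of a gain and a decay rate, the rates being no faster than $1/\ln t$. The plant is any $C^\infty$ system that satisfies the hypotheses of \cite{Zhu} for one of these pairs. Zeno-free regulation is possible if and only if the gains have a common linear bound near zero or the rates have a common vanishing majorant. Whenever any controller succeeds, so does a law with preset thresholds and time-outs that sees only the actuation error. These laws are simple variants of those in \cite{Zhu,LiuJiangAut}. The main point is that adaptation, state measurement and redesign of the held values cannot replace the knowledge they use.

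Second, in the same setting, we determine the sampling rate with the sharp constant. If the decay rates have a common majorant, each plant can be sampled at a rate no greater than the slope of its own gain. If they do not, every regulating emulation pays, up to an arbitrarily small margin, the largest slope in the prior on some plant whose state converges under every input. A free choice of the held values saves at most a factor of two. The proof also shows that the limiting interval of \cite{Zhu} is optimal for a given gain.

Third, we exhibit the obstruction in an explicit polynomial system of order two, with an unknown parameter and an unmeasured smooth scalar dynamic uncertainty.

The lower bounds use a diagonal argument of the kind familiar from identification in the limit \cite{Gold}. Extracting countably many growth bounds from a strategy follows the idea of Kechris's game \cite{Kechris}. The difficulty here is that the deceiving plant must be smooth, autonomous and fully measured. It must also have zero gain for all inputs, although it imitates plants of large gain infinitely often.

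\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean, and $\|r_{[s,t]}\|$ is the supremum of $\|r\|$ over $[s,t]$. Smooth means $C^\infty$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. For functions of time, $O(\cdot)$ refers to $t\to\infty$. We put $1/0=\infty$.

\section{Main results}

\subsection{Problem Formulation}

A \emph{loop} is a pair of smooth maps $f:\R^n\times\R^m\to\R^n$ and $g:\R^n\to\R^m$ with $f(0,0)=0$ and $g(0)=0$. The plant is $\dot x=f(x,u)$, and $g$ is the continuous-time feedback, with any output map absorbed into it. In terms of the actuation error $r=g(x)-u$,
\begin{equation}\label{eq:loop}
\dot x=f(x,g(x)-r),\qquad \xi=\frac{d}{dt}g(x).
\end{equation}
The following are the hypotheses of \cite[Theorem 2.1]{Zhu}.

\begin{assumption}\label{ass}
There are $\beta,\tilde\beta\in\mathcal{KL}$ and $\gamma,\tilde\gamma\in\mathcal K_\infty$ such that, for all bounded piecewise continuous $r$ and all $t\ge s$,
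\begin{align}
\|x(t)\|&\le\max\{\tilde\beta(\|x(s)\|,t-s),\ \tilde\gamma(\|r_{[s,t]}\|)\},\label{eq:iss}\\
\|\xi(t)\|&\le\max\{\beta(\|x(s)\|,t-s),\ \gamma(\|r_{[s,t]}\|)\},\label{eq:ios}
\end{align}
and the \emph{slope} $\mu(\gamma):=\lim_{s\to0^+}\gamma(s)/s$ exists and is finite.
\end{assumption}

A \emph{gain} is a function $\gamma\in\mathcal K_\infty$ with finite slope. A \emph{rate} is a nonincreasing function $b$ on $[0,\infty)$ with $b(t)\to0$ and
\[
b(t)\ge b_0(t):=1/\ln(e+t).
\]
Let $\Sigma(\gamma,b)$ be the class of loops, of all dimensions, that satisfy Assumption \ref{ass} with this $\gamma$ and with $\beta(s,t)=O(b(t))$ for each $s$. Exponential and polynomial decay are both covered by $b_0$. A \emph{prior} is a nonempty set $\Pi$ of pairs $(\gamma,b)$, and $\Sigma(\Pi)$ is the union of the corresponding classes. A loop has \emph{zero gain} if \eqref{eq:iss} and \eqref{eq:ios} hold without the terms in $r$, for every piecewise continuous input $u$. Such a loop needs no sampling.

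A \emph{run} consists of sampling instants $0=t_0<t_1<\cdots$, finite in number or tending to infinity, an input $u$ that is constant between them, and the resulting solution on $[0,\infty)$. Write $\Delta_k=t_{k+1}-t_k$, and let $N(s,t)$ be the number of sampling instants in $[s,t)$. As in \cite{Zhu}, a run is \emph{Zeno-free} if $\inf_k\Delta_k>0$. Its \emph{sampling rate} is $\limsup_{t\to\infty}N(0,t)/t$.

\begin{definition}\label{def:con}
A \emph{controller} for $\Sigma(\Pi)$ assigns a run to every loop in $\Sigma(\Pi)$ and every initial state, subject to one condition. If $f'(x(t),u(t))=f(x(t),u(t))$ on $[0,\tau]$ along a run of $(f,g)$, then the run of $(f',g)$ from the same initial state coincides with it on $[0,\tau)$. The controller \emph{regulates} $\Sigma(\Pi)$ if $x(t)\to0$ in all its runs. It is an \emph{emulation} if $u(t_k)=g(x(t_k))$ in all its runs.
\end{definition}

This covers every deterministic causal algorithm that knows $\Pi$ and $g$ and measures $x$ exactly. We consider three conditions, in which $(\gamma,b)$ ranges over $\Pi$.
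\begin{itemize}
\item[(G)] $\limsup_{s\to0^+}\sup_\gamma\gamma(s)/s<\infty$.
\item[(S)] $\bar\mu:=\sup_\gamma\lim_{s\to0^+}\gamma(s)/s<\infty$.
\item[(R)] There is a positive function $b^*$ with $b^*(t)\to0$ such that $b=O(b^*)$ for every $b$.
\end{itemize}
Clearly (G) implies (S). Condition (R) holds for every countable prior, by the following observation of du Bois-Reymond \cite{Hardy}.

\begin{lemma}\label{lem:dbr}
If $b_1,b_2,\dots$ tend to zero, there is a positive $b^*$ tending to zero such that, for each $i$, $b_i(t)\le b^*(t)$ for all large $t$.
\end{lemma}
\begin{proof}
Choose $\tau_j\uparrow\infty$ with $\max_{i\le j}b_i(t)\le1/j$ for $t\ge\tau_j$, and put $b^*=1/j$ on $[\tau_j,\tau_{j+1})$.
\end{proof}

\subsection{Event-Triggered Control Method}

Given positive time-outs $T_k$ and bounded positive thresholds $\delta_k$, both fixed in advance, consider the emulation
\begin{equation}\label{eq:law}
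t_{k+1}=\min\Big\{t_k+T_k,\ \inf\{t>t_k:\|r_{[t_k,t]}\|\ge\delta_k\}\Big\}.
\end{equation}
We say that it \emph{stabilizes} a loop if $t_k\to\infty$ for every initial state, and the origin is globally attractive and Lyapunov stable for runs starting at $t_0=0$.

\begin{theorem}\label{thm:suff}
In each of the following cases there are sequences $T_k,\delta_k$ for which \eqref{eq:law} stabilizes every loop in $\Sigma(\Pi)$ and has the stated property.
\begin{itemize}
\item[(a)] If {\rm(G)} holds, every run is Zeno-free.
\item[(b)] If {\rm(S)} holds and $\lambda>\bar\mu$ is given, every run has sampling rate $\lambda$.
\item[(c)] If {\rm(R)} holds, then for each $(\gamma,b)\in\Pi$, every run of a loop in $\Sigma(\gamma,b)$ satisfies $\liminf_k\Delta_k\ge1/\mu(\gamma)$. In particular, it is Zeno-free and has sampling rate at most $\mu(\gamma)$.
\end{itemize}
\end{theorem}

\begin{proof}
There are two preliminary steps, followed by the three designs.

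(1) Boundedness. The law gives $\|r\|\le\sup_k\delta_k$. By \eqref{eq:iss} and \eqref{eq:ios}, each solution has bounds $\|x\|\le\bar x$ and $\|\xi\|\le\bar\xi$. Since $r(t)=\int_{t_k}^t\xi$ on $[t_k,t_{k+1})$,
\begin{equation}\label{eq:dwell}
\Delta_k\ge\min\{T_k,\delta_k/\bar\xi\}.
\end{equation}
These lower bounds have a divergent sum in each design below, so $t_k\to\infty$.

(2) Local small gain. Suppose that $T_k\le T$ for all $k$ and that $T\gamma(s)<s$ on $(0,s_0]$. Let $T\beta(\|x(t_j)\|,0)<s_0$ for some $j$. The function $R(t)=\|r_{[t_j,t]}\|$ starts at zero and is continuous, because $r$ only jumps to zero. It satisfies
\[
R(t)\le T\max\{\beta(\|x(t_j)\|,0),\gamma(R(t))\}.
\]
Hence it never reaches $s_0$, and
\begin{equation}\label{eq:local}
\|r(t)\|\le T\beta(\|x(t_j)\|,0),\qquad t\ge t_j.
\end{equation}
With $j=0$, this and \eqref{eq:iss} give Lyapunov stability.

(3) Design under (G). Choose $\mu_0,s_0>0$ such that $\gamma(s)\le\mu_0s$ on $[0,s_0]$ for every gain in $\Pi$. Take $\delta_k=s_0$ and $T_k=T<1/\mu_0$. The runs are Zeno-free by \eqref{eq:dwell}, and Step (2) gives stability. Let $R_\infty=\limsup_{t\to\infty}\|r(t)\|\le s_0$. By \eqref{eq:ios}, $\limsup\|\xi\|\le\gamma(R_\infty)$, so $R_\infty\le T\mu_0R_\infty$. Thus $r\to0$, and $x\to0$ by \eqref{eq:iss}.

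(4) Design under (S). Put $T=1/\lambda$ and $\delta_k=1$. Take $T_k=T/j$ on the blocks $4^j\le k<4^j+j^2$, $j\ge1$, and $T_k=T$ otherwise. Step (2) applies with an $s_0$ that depends on the loop, which gives stability. For large $j$, the $j$th block lasts $jT$, and $\|r\|\le\bar\xi T/j$ during it. By \eqref{eq:iss}, the states at the ends of the blocks tend to zero. Then \eqref{eq:local} gives $r\to0$, and so $x\to0$. Therefore $\Delta_k=T_k$ for large $k$. The blocks have density zero, so $t_k/k\to T$.

(5) Design under (R). Choose integers $n_j\ge j^4$ such that $n_{j+1}\ge2n_j$ and $b^*(t)\le j^{-2}$ for $t\ge\sqrt{n_j}$. Take $T_k=k+1$, $\delta_k=1$ for $k<n_1$, and $\delta_k=1/j$ for $n_j\le k<n_{j+1}$. Then $\delta_k\downarrow0$, and $\delta_k\ge k^{-1/4}$ for $k\ge1$. Hence $r\to0$ and $x\to0$.

For stability, fix any $k^*$. If $x(0)$ is small enough, continuous dependence shows that the first $k^*$ intervals end by time-out, with $\|r\|<\delta_{k^*}$. Afterwards $\|r\|\le\delta_{k^*}$ by the law. Since $\delta_{k^*}$ is arbitrarily small, \eqref{eq:iss} gives stability.

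Finally, let $n_j\le k<n_{j+1}$ with $j$ large, and put $k'=\lceil k/2\rceil\ge n_{j-1}$. By \eqref{eq:dwell}, $t_k-t_{k'}\ge\sqrt k$. Applying \eqref{eq:ios} from $t_{k'}$ gives, on $[t_k,t_{k+1})$,
\[
\|\xi\|\le\max\Big\{\beta(\bar x,\sqrt k),\ \gamma\Big(\frac1{j-1}\Big)\Big\}\le(\mu(\gamma)+o(1))\,\delta_k,
\]
because $\beta(\bar x,\sqrt k)$ is at most a constant times $j^{-2}$. Thus $\Delta_k\ge\min\{k+1,1/(\mu(\gamma)+o(1))\}$.
\end{proof}

\begin{remark}
Part (a) is the small gain argument of \cite{Zhu}, applied with a local bound on the gain. Part (c) uses the slowly decaying threshold of \cite{LiuJiangAut}. The decay is slowed until the gain is no longer needed for the design and the constant $1/\mu(\gamma)$ is attained.
\end{remark}

\subsection{Necessary Prior Knowledge}

Put $\kappa=1$ if the controller is an emulation and $\kappa=2$ otherwise. The next theorem is proved in Section \ref{sec:nec}.

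\begin{theorem}\label{thm:nec}
Suppose that {\rm(R)} fails, and let a controller regulate $\Sigma(\Pi)$. Each conclusion below holds for one of its runs on some zero-gain loop in $\Sigma(\Pi)$ with $n=m=3$ and $g(x)=x$.
\begin{itemize}
\item[(a)] If {\rm(G)} fails, then $\sup_{t-s\ge1}N(s,t)/(t-s)=\infty$. In particular, the run is not Zeno-free.
\item[(b)] If $0<\lambda<\bar\mu$, the sampling rate is at least $\lambda/\kappa$.
\item[(c)] If $\bar\mu=\infty$, the sampling rate is infinite.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:main}
For every prior $\Pi$, the following are equivalent.
\begin{itemize}
\item[(i)] Some controller regulates $\Sigma(\Pi)$, and all its runs are Zeno-free.
\item[(ii)] Some law \eqref{eq:law} stabilizes every loop in $\Sigma(\Pi)$, and all its runs are Zeno-free.
\item[(iii)] {\rm(G)} or {\rm(R)} holds.
\end{itemize}
The equivalence remains true if ``are Zeno-free'' is replaced by ``have finite sampling rate'' and {\rm(G)} is replaced by {\rm(S)}.
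\end{theorem}
\begin{proof}
In both versions, (iii) implies (ii) by Theorem \ref{thm:suff}, and (ii) implies (i). That (i) implies (iii) follows from Theorem \ref{thm:nec}(a) and (c), respectively.
\end{proof}

\begin{corollary}\label{cor}
No controller regulates all smooth loops that satisfy Assumption \ref{ass} with a finite sampling rate in every run.
\end{corollary}
\begin{proof}
Let $\Pi$ contain all pairs, so that (S) fails. For any positive $b^*$ tending to zero, the rate $b(t)=\max\{b_0(t),\min\{1,\sup_{s\ge t}\sqrt{b^*(s)}\}\}$ is not $O(b^*)$. So (R) fails as well.
\end{proof}

\begin{remark}
The two kinds of design cannot be merged. One gain with all rates is a solvable prior, and so is one rate with all gains. Their union is not, even for a finite sampling rate. Also, knowing the slope is weaker than knowing a local bound on the gain. If $\Pi$ consists of all gains of slope zero with all rates, the sampling rate can be made arbitrarily small, but Zeno-free regulation is impossible.
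\end{remark}

\begin{remark}
Corollary \ref{cor} is sharp. Take $\delta_k=1$ and any $T_k\to0$ with $\sum T_k=\infty$. By Step (1) of the proof of Theorem \ref{thm:suff}, every loop satisfying Assumption \ref{ass} is regulated, and $\Delta_k=T_k$ for large $k$. So the intervals may be made to shrink arbitrarily slowly.
\end{remark}

\section{Third-Order Systems}\label{sec:nec}

The systems of this section rotate about an axis and drift slowly towards the origin. In certain spherical shells, called traps, a large actuation error reverses the drift near the equator, and only frequent sampling lets the state through. In a sealed trap, the latitude of the state decreases but never reaches the equator. An arbitrarily small leak lets it cross the equator and escape under every input. The leak can be placed where the observed trajectory has not yet been, so the controller cannot tell the two kinds of trap apart in time.

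\subsection{A Class of Systems with Traps}

Fix $0<\epsilon\le1/100$ and a smooth nondecreasing function $\sigma$ with $\sigma=0$ on $(-\infty,0]$ and $\sigma=1$ on $[1,\infty]$. Put
\[
\chi(y)=\sigma(2-|y|),\qquad \phi(s)=\tfrac12\epsilon^3e^{-1/s},\qquad \nu_\eta(y)=e^{-1/\eta}\chi(y/\eta)\quad(0<\eta\le1),\qquad \nu_0=0.
\]
For $x\in\R^3\setminus\{0\}$, define the radius $\rho=\|x\|$, the depth $\ell=-\ln\rho$ and the latitude $\zeta=x_3/\rho$. Let $Jx=(-x_2,x_1,0)$ and $e_3=(0,0,1)$.

A \emph{trap} is a quadruple $(a,c,M,\eta)$ with
\[
a\ge1,\qquad a+5\le c\le\infty,\qquad 0<M\le e^a,\qquad 0\le\eta\le1.
\]
It occupies the shell $a\le\ell\le c$, and its \emph{core} is $a+2\le\ell\le c-2$. It is \emph{sealed} if $\eta=0$, and \emph{leaky} if $\eta>0$ and $c<\infty$. A \emph{list} is a finite or infinite sequence of traps with $a_{k+1}>c_k$. It defines the loop with $g(x)=x$, $f(0,u)=0$ and
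\begin{equation}\label{eq:plant}
f(x,u)=\epsilon Jx+\phi(\rho)\big[-Lx+Z(\rho e_3-\zeta x)\big].
\end{equation}
Outside the traps, $L=1$ and $Z=\epsilon-\zeta$. Inside a trap, put $\alpha_i=\sigma(\ell-a-i)\,\sigma(c-i-\ell)$ for $i=0,1$, and
\begin{align}
L&=1-\frac1\epsilon\,\alpha_1\,\chi(4\zeta)\,\sigma\Big(\frac1\epsilon\Big(\frac{M\|x-u\|}{\epsilon\rho}-1\Big)\Big),\label{eq:L}\\
Z&=(1-\alpha_0)(\epsilon-\zeta)-\alpha_0\big(\zeta^2+\nu_\eta(\zeta)\big).\label{eq:Z}
\end{align}

\begin{lemma}\label{lem:smooth}
For every list, $f$ is smooth and $\|f(x,u)-\epsilon Jx\|\le\epsilon^2\|x\|$.
\end{lemma}
\begin{proof}
The bound follows from $|L|\le1/\epsilon$, $|Z|\le2$ and $\|\rho e_3-\zeta x\|\le\rho$. The map is smooth for $x\ne0$, since the last factor in \eqref{eq:L} vanishes near $u=x$.

The derivatives of that factor are supported where $1\le M\|x-u\|/(\epsilon\rho)\le1+\epsilon$. There $\|x-u\|\ge\epsilon\rho^2$, because $M\le1/\rho$ in a trap. Each derivative of $\nu_\eta$ is bounded uniformly in $\eta$. Hence, for $0<\rho\le1$, each partial derivative of the bracket in \eqref{eq:plant} is bounded by a constant times a power of $1/\rho$, uniformly in $u$ and in the trap. All derivatives of $\phi$ vanish faster than any power at zero, so the product extends smoothly by zero to $x=0$.
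\end{proof}

Solutions therefore exist for all times, nonzero solutions never vanish, and
\begin{equation}\label{eq:xi}
\|\xi\|=\|\dot x\|\le\epsilon(1+\epsilon)\|x\|.
\end{equation}
Let $V(\rho)=\int_\rho^1ds/(s\phi(s))$. This is a decreasing bijection of $(0,\infty)$ onto $\R$, and we denote its inverse by $W$. Since $Jx$ and $\rho e_3-\zeta x$ are orthogonal to $x$,
\begin{equation}\label{eq:polar}
\dot\ell=\phi(\rho)L,\qquad \frac d{dt}V(\rho)=L,\qquad \dot\zeta=\phi(\rho)(1-\zeta^2)Z.
\end{equation}
For $\rho\le1$ we have $V(\rho)\le2\epsilon^{-3}(e^{1/\rho}-e)$. Thus $W(v)\le b_0(\epsilon^3v/2)$ for $v\ge0$, and
\begin{equation}\label{eq:W}
W(C_1t-C_2)=O(b_0(t))\qquad\text{for all }C_1>0,\ C_2\in\R.
\end{equation}
In each trap, $L=1$ at the depths in $[a,a+1]$ and in $[c-1,c]$. These depths can therefore be crossed only inwards. The \emph{delay} of a solution in a trap is the integral of $1-L\ge0$ over the time spent there.

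\begin{lemma}\label{lem:delay}
The delay in a leaky trap is bounded by a constant that depends only on the trap and on $\epsilon$.
\end{lemma}
\begin{proof}
We have $1-L\le1/\epsilon$, and $L=1$ unless $a+1\le\ell\le c-1$ and $|\zeta|\le1/2$. The times at which $a+1\le\ell\le c-1$ form an interval. On it $\alpha_0=1$, so $\zeta$ is nonincreasing. While $|\zeta|\le1/2$ on this interval,
\[
\dot\zeta\le-\tfrac34\,\phi(e^{-c})\min\{\eta^2,e^{-1/\eta}\}<0.
\]
So the total time with $L\ne1$ is bounded.
\end{proof}

The next lemma supplies the two kinds of loop that will be confused with each other.

\begin{lemma}\label{lem:class}
{\rm(a)} Let a finite list consist of leaky traps followed by one sealed trap $(a,c,M,0)$. Suppose that a gain $\gamma$ satisfies
\begin{equation}\label{eq:gain}
\gamma(s)\ge(1+\epsilon)Ms\qquad\text{for }\ \epsilon e^{-c}/M\le s\le\epsilon e^{-a}/M.
\end{equation}
Then the loop belongs to $\Sigma(\gamma,b)$ for every rate $b$.

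{\rm(b)} Let an infinite list consist of leaky traps. Let $D_k\to\infty$, where $D_k$ bounds the total delay in the first $k$ traps. Suppose that a rate $b$ satisfies
\begin{equation}\label{eq:rate}
b(4D_k)\ge e^{-a_k}\qquad\text{for all }k\ge1.
\end{equation}
Then the loop has zero gain and belongs to $\Sigma(\gamma,b)$ for every gain $\gamma$.
\end{lemma}
\begin{proof}
By time invariance, it suffices to consider nonzero solutions that start at time zero.

(a) Let $D$ bound the total delay in the leaky traps, and put $R=\|r_{[0,t]}\|$. Let $\rho_R$ be the largest $\rho\in[e^{-c},e^{-a}]$ with $\epsilon\rho\le MR$, or zero if there is none. During $[0,t]$, formula \eqref{eq:L} gives $L=1$ in the sealed trap whenever $\rho>\rho_R$. In particular, the solution cannot leave the closed ball of radius $\rho_R$. So if $\|x(t)\|>\rho_R$, it has had no delay in the sealed trap. By \eqref{eq:polar},
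\[
\|x(t)\|\le\max\big\{W\big(V(\|x(0)\|)+t-D\big),\ \rho_R\big\}.
\]
The first term is of class $\mathcal{KL}$ and is $O(b_0(t))$ by \eqref{eq:W}. Since $\rho_R\le MR/\epsilon$, we obtain \eqref{eq:iss}. If $\rho_R>0$, then \eqref{eq:gain} at $s=\epsilon\rho_R/M\le R$ gives $\epsilon(1+\epsilon)\rho_R\le\gamma(R)$. Now \eqref{eq:ios} follows from \eqref{eq:xi}.

(b) Put $D_0=0$. If $\|x(t)\|>e^{-a_{k+1}}$, the solution has met at most the first $k$ traps. Hence, under every input,
\[
\|x(t)\|\le\Omega\big(V(\|x(0)\|)+t\big),\qquad \Omega(v):=\inf_{k\ge0}\max\{e^{-a_{k+1}},W(v-D_k)\}.
\]
The function $\Omega$ is nonincreasing. For $v\ge0$, take the largest $k$ with $2D_k\le v$. Then $2v<4D_{k+1}$, and \eqref{eq:rate} gives
\[
\Omega(v)\le\max\{b(2v),W(v/2)\}.
\]
Define $\tilde\beta(0,t)=0$ and $\tilde\beta(s,t)=W(v)+\int_{v-1}^v\Omega$, where $v=V(s)+t$. This is a $\mathcal{KL}$ function that dominates $\Omega(v)$. For fixed $s$ and large $t$ we have $v-1\ge t/2$, so
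\[
\tilde\beta(s,t)\le W(t/2)+\max\{b(t),W(t/4)\}=O(b(t)).
\]
The bound on $\xi$ follows from \eqref{eq:xi}.
\end{proof}

We now count the samples needed to make progress in a core. Put
\[
\Lambda(M)=(1-9\sqrt\epsilon)M-4\sqrt\epsilon.
\]

\begin{lemma}\label{lem:count}
Suppose that a run stays in the core of a trap $(a,c,M,\eta)$, with $|\zeta|\le\epsilon$, during $[s,t]$. If $t-s\ge\epsilon^{-1/2}$ and $\|x(t)\|\le\|x(s)\|$, then
\[
\kappa N(s,t)\ge\Lambda(M)(t-s).
\]
\end{lemma}
\begin{proof}
Call a time \emph{quiet} if $\|x-u\|<\epsilon(1+\epsilon)\|x\|/M$, and let $Q$ be the measure of the quiet times in $[s,t]$. At all other times $L=1-1/\epsilon$. By \eqref{eq:polar},
\[
0\le\int_s^tL\le(t-s)-\frac{t-s-Q}{\epsilon},
\]
so $Q\ge(1-\epsilon)(t-s)$.

Cut $[s,t)$ at the sampling instants and at the points $s+j\epsilon^{-1/2}$, $j\ge0$. Consider one piece, and let $y$ be the state at its start. On this piece, \eqref{eq:xi} and Lemma \ref{lem:smooth} give
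\[
\|x-y\|\le(e^{2\sqrt\epsilon}-1)\|y\|\le3\sqrt\epsilon\|y\|,\qquad \|\dot x-\epsilon Jy\|\le\epsilon(3\sqrt\epsilon+2\epsilon)\|y\|.
\]
Also $\|Jy\|\ge(1-\epsilon)\|y\|$. So the component of $x-u$ in the direction of $Jy$ increases at a speed of at least $\epsilon(1-4\sqrt\epsilon)\|y\|$. At quiet times its modulus is less than $\epsilon(1+4\sqrt\epsilon)\|y\|/M$. The quiet times in the piece therefore have measure at most $2\Theta/M$, where $\Theta=(1+4\sqrt\epsilon)/(1-4\sqrt\epsilon)$. If $u=y$, the component starts at zero and the bound improves to $\Theta/M$.

Exactly $N(s,t)$ pieces start at a sampling instant. There are at most $2\sqrt\epsilon(t-s)$ other pieces. Hence
\[
(1-\epsilon)(t-s)\le Q\le\frac\Theta M\big(\kappa N(s,t)+4\sqrt\epsilon(t-s)\big).
\]
The result follows from $(1-\epsilon)/\Theta\ge1-9\sqrt\epsilon$.
\end{proof}

All runs in the rest of this section start at $x^*=(\sqrt{1-\epsilon^2},0,\epsilon)$, where $\ell=0$ and $\zeta=\epsilon$.

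\begin{lemma}\label{lem:enter}
For every finite list of leaky traps there is a depth $a_*$ with the following property. If a sealed trap with $a\ge a_*$ is appended, every solution from $x^*$ satisfies $0<\zeta\le\epsilon$ while it is in that trap.
\end{lemma}
\begin{proof}
Since $Z\le0$ for $\zeta\ge\epsilon$, we always have $\zeta\le\epsilon$. Let $c'$ be the depth at which the last leaky trap ends, or zero for the empty list. By Lemma \ref{lem:delay} and \eqref{eq:polar}, this depth is reached within a time bounded independently of the input. Moreover $|\frac d{dt}\operatorname{artanh}\zeta|\le1$. So on arrival, $\zeta$ is bounded away from $-1$, uniformly in the input.

From there to the next trap, $d\zeta/d\ell=(1-\zeta^2)(\epsilon-\zeta)$. Thus $\zeta$ is positive beyond some fixed depth $a_*>c'$. In the sealed trap, $\dot\zeta\ge-\zeta^2$ for $0\le\zeta\le\epsilon$, so $\zeta$ remains positive.
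\end{proof}

\begin{remark}\label{rem:opt}
Let $0<\lambda<\mu(\gamma)$, and choose $M,\epsilon$ with $\Lambda(M)>\lambda$ and $(1+\epsilon)M<\mu(\gamma)$. For large $a$, the single trap $(a,\infty,M,0)$ gives a loop in $\Sigma(\gamma,b_0)$. By Lemmas \ref{lem:count} and \ref{lem:enter}, every convergent run of an emulation from $x^*$ has sampling rate at least $\lambda$, even if the plant is known. So the constant $1/\mu(\gamma)$ in Theorem \ref{thm:suff}(c), which is also the supremum of the limiting intervals in \cite[Proposition 2.1]{Zhu}, cannot be improved by any emulation.
\end{remark}

\subsection{Recursive Construction}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
We build a countable tree of finite lists of leaky traps, and then select an infinite branch. The proof has four steps.

(1) Parameters. In cases (a) and (c), take $\epsilon=1/100$ and $M_k=k$, so that $\Lambda(M_k)\to\infty$. In case (b), take $M_k=M\in(\lambda,\bar\mu)$, and then $\epsilon$ so small that $\Lambda(M)>\lambda$ and $(1+\epsilon)M<\bar\mu$.

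A \emph{test trap} of order $k$ is a sealed trap that satisfies \eqref{eq:gain} for some gain occurring in $\Pi$. It is required to have the form $(a,a+5,M_k,0)$ in case (a), and $(a,\infty,M_k,0)$ in cases (b) and (c).

For each $k$, there are test traps with arbitrarily large $a$. In cases (b) and (c), use a gain of slope greater than $(1+\epsilon)M_k$. In case (a), the failure of (G) gives arbitrarily small $s_1$, each with a gain satisfying $\gamma(s_1)\ge2e^5M_ks_1$. Then $\gamma(s)\ge2M_ks$ on $[s_1,e^5s_1]$, and we define $a$ by $s_1=\epsilon e^{-a-5}/M_k$.

(2) One extension. Let $\mathbf n$ be a list of $k-1$ leaky traps. Append a test trap of order $k$, deep enough for Lemma \ref{lem:enter}. By Lemma \ref{lem:class}(a), the resulting \emph{test loop} lies in $\Sigma(\Pi)$. Its run from $x^*$ therefore converges to zero.

In case (a), let $\tau$ be the first time with $\ell=a+3$, and let $s$ be the last earlier time with $\ell=a+2$. Since $\dot\ell\le\epsilon^3/2$, we have $\tau-s\ge\epsilon^{-1/2}$. Lemma \ref{lem:count} gives
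\begin{equation}\label{eq:burst}
\kappa N(s,\tau)\ge\Lambda(M_k)(\tau-s),\qquad \tau-s\ge1.
\end{equation}
Put $c=a+5$.

In cases (b) and (c), let $s$ be the last time with $\ell=a+2$. Lemma \ref{lem:count} applies to $[s,\tau]$ for every large $\tau$. So we can choose $\tau$ with
\begin{equation}\label{eq:mean}
\kappa N(0,\tau)\ge\big(\Lambda(M_k)-1/k\big)\tau,\qquad \tau\ge k.
\end{equation}
Then choose a finite $c\ge a+5$ such that $\ell\le c-2$ on $[0,\tau]$.

In every case, $\ell\le c-2$ on $[0,\tau]$. By Lemma \ref{lem:enter} and compactness, there is $\eta\in(0,1]$ such that $\zeta\ge2\eta$ at all times in $[0,\tau]$ with $\ell\ge a$. Let $\mathbf n'$ be $\mathbf n$ followed by the leaky trap $(a,c,M_k,\eta)$.

Consider any loop in $\Sigma(\Pi)$ whose list begins with $\mathbf n'$. On $\ell\le c-2$, its vector field differs from that of the test loop only through the term $\nu_\eta(\zeta)$ in the $k$th trap. This term vanishes along the test run on $[0,\tau]$. By Definition \ref{def:con}, the run of this loop also satisfies \eqref{eq:burst} in case (a), and \eqref{eq:mean} in cases (b) and (c).

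(3) The tree. Start from the empty list. For each node $\mathbf n$ of length $k-1$, apply Step (2) with a sequence of test traps whose depths $a^{(j)}$ tend to infinity. This gives the children $\mathbf n^{(1)},\mathbf n^{(2)},\dots$ of $\mathbf n$. By Lemma \ref{lem:delay}, choose strictly increasing numbers $D^{(j)}\ge j+k$ such that $D^{(j)}$ bounds the total delay in $\mathbf n^{(j)}$. Define
\[
b_{\mathbf n}(t)=e^{-a^{(j)}}\qquad\text{for }4D^{(j)}\le t<4D^{(j+1)}.
\]
This function tends to zero. There are countably many nodes, so Lemma \ref{lem:dbr} gives one function $b^*$, tending to zero, that eventually dominates each $b_{\mathbf n}$.

(4) The branch. Since (R) fails, there is $(\gamma,b)\in\Pi$ such that $b$ is not $O(b^*)$. For each node $\mathbf n$, there is then $t\ge4D^{(1)}$ with $b(t)>b_{\mathbf n}(t)$. If $4D^{(j)}\le t<4D^{(j+1)}$, then
\[
b(4D^{(j)})\ge b(t)>e^{-a^{(j)}}.
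\]
Starting from the empty list, always pass to such a child. This produces an infinite list of leaky traps that satisfies \eqref{eq:rate}, with $D_k\ge k$. By Lemmas \ref{lem:smooth} and \ref{lem:class}(b), its loop is smooth, has zero gain and lies in $\Sigma(\gamma,b)\subset\Sigma(\Pi)$.

By Step (2), its run from $x^*$ satisfies \eqref{eq:burst} for every $k$ in case (a), and \eqref{eq:mean} for every $k$ in cases (b) and (c). Letting $k\to\infty$ gives the three conclusions.
\end{proof}

\begin{remark}
Since $g(x)=x$ here, $r$ is also the state sampling error, and all loops in the proof have linear ISS gains. Corollary \ref{cor} therefore holds equally for the smooth loops that are ISS with a linear gain from the state sampling error. For these, a relative threshold as in \cite{Tabuada,LiuJiangTAC} is Zeno-free once the gain is known.
\end{remark}

\begin{remark}
Randomization does not help. Suppose that the controller depends measurably on a random seed, and that each run converges with probability one. In Step (2), choose deterministic $c$ and $\eta$ that have the required properties with probability at least $1-2^{-k}$. By the Borel--Cantelli lemma, the conclusions of Theorem \ref{thm:nec} then hold with probability one.
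\end{remark}

\section{An Interconnected Example}

If part of the state is unmeasured, as in \cite[Section 2.2]{Zhu}, the obstruction appears in a much simpler system. Consider
\begin{equation}\label{eq:ex}
\begin{aligned}
\dot z&=q(z),\qquad \dot x=\begin{pmatrix}0&-1\\1&0\end{pmatrix}x-Px,\qquad \theta=w+z,\\
P&=\|x\|^4+\theta^4\|x\|^2+(\|x\|^2-\theta^2)\|x-u\|^2,
\end{aligned}
\end{equation}
where $z\in\R$, $x,u\in\R^2$, and the feedback is $g(z,x)=x$. The parameter $w\in[0,1]$ is unknown. So is the smooth function $q$, which satisfies $zq(z)<0$ for $z\ne0$.

\begin{proposition}
Every system \eqref{eq:ex} satisfies Assumption \ref{ass}. No deterministic causal emulation that measures only $x$ regulates all of them with a finite sampling rate in every run.
\end{proposition}
\begin{proof}
(1) The assumption. We have $P\ge\|x\|^4$ if $\|x\|\ge|\theta|$, and also if $|\theta|\|x\|\ge\|r\|$. Put $c_w=2/w$ for $w>0$, and $c_0=0$. One of these two inequalities holds whenever $\|x\|\ge\max\{|z|,c_w\|r\|\}$. This is clear for $w=0$. For $w>0$, either $|\theta|\ge w/2$ or $|\theta|<|z|$. In this region, therefore, $\frac d{dt}\|x\|\le-\|x\|^5$.

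Apply this estimate on $[0,t/2]$ and on $[t/2,t]$, and use the global asymptotic stability of the $z$-dynamics. This gives \eqref{eq:iss} for the state $(z,x)$ with a linear gain. The output $\xi=\dot x$ is a polynomial in $(z,x,r)$ that vanishes at the origin. So \eqref{eq:ios} holds with a polynomial gain, which has finite slope.

(2) Sampling for $0<w\le1/5$. Consider a convergent run with $x(0)\ne0$, and put $E=\|r\|/\|x\|$. For large $t$,
\[
\frac d{dt}\|x\|^{-2}=\frac{2P}{\|x\|^2}\le3w^4-w^2E^2.
\]
Hence $\int_0^tE^2\le3w^2t+O(1)$. The direction of $x$ rotates at unit speed, so $E\ge|\sin(t-t_k)|$ on $[t_k,t_{k+1})$. For $0<h\le1$ and $\Delta\ge0$,
\[
\int_0^\Delta\sin^2 s\,ds\ge\tfrac14\Delta\min\{\Delta^2,1\}\ge\tfrac14h^2(\Delta-h).
\]
Summing over the sampling intervals with $h=5w$ gives $\int_0^tE^2\ge\frac{25}4w^2(t-5wN(0,t))$. Thus $N(0,t)\ge t/(10w)$ for all large $t$.

(3) Recursion. Suppose that an emulation regulates all the systems. Fix $x(0)\ne0$ and $\theta(0)=1$, and put $w_k=2^{-k}/5$ and $\tau_0=0$. Let $\psi_1\ge0$ be smooth and positive exactly on $(w_1,\infty)$.

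Given a smooth $\psi_k\ge0$ that is positive exactly on $(w_k,\infty)$, take $w=w_k$ and $q(z)=-\operatorname{sgn}(z)\psi_k(w_k+|z|)$. Then $\dot\theta=-\psi_k(\theta)$. By Step (2), there is $\tau_k\ge\tau_{k-1}+1$ with $N(0,\tau_k)\ge\tau_k/(10w_k)$. Obtain $\psi_{k+1}$ by adding to $\psi_k$ a smooth nonnegative function that is positive exactly on $(w_{k+1},\theta(\tau_k))$ and has $C^k$ norm at most $2^{-k}$. Since $\theta(\tau_k)>w_k$, the recursion can continue.

The limit $\psi$ of the functions $\psi_k$ is smooth and is positive exactly on $(0,\infty)$. Take $w=0$ and $q(z)=-\operatorname{sgn}(z)\psi(|z|)$. On $[0,\tau_k]$, this system has the same signal $\theta$ as the $k$th system, and hence the same measurements and sampling instants. Its sampling rate is therefore infinite.
\end{proof}

If $w$ is known, Theorem \ref{thm:suff}(a) gives one Zeno-free law for all $q$, because the gain found in Step (1) does not depend on $q$. If $q$ is known, Theorem \ref{thm:suff}(c) gives one for all $w$. Indeed, $\beta$ can then be chosen independently of $w$, and Lemma \ref{lem:dbr} applies to $\beta(1,\cdot),\beta(2,\cdot),\dots$. Either piece of information suffices, and one cannot do without both.

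\section{Conclusion}

For smooth loops under the hypotheses of \cite{Zhu}, we determined which sets of gains and decay rates, the latter no faster than $1/\ln t$, allow one controller to be Zeno-free or to have a finite sampling rate. In both cases the answer is a bound on the gains or a bound on the rates, and preset thresholds and time-outs suffice. Without a bound on the rates, the worst-case sampling rate must be paid even on plants that need no sampling. The counterexamples use functions that are flat at the origin, so they say nothing about real-analytic loops. Whether one Zeno-free law serves all such loops remains open.

\end{document}
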